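\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\poly}{poly}

\title{Item Response Theory Models Can Be Fitted in Sublinear Time\\ Exactly When They Are Unidimensional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Item Response Theory (IRT) models explain the binary responses of $n$ examinees to $m$ items by latent abilities and item characteristics. Coresets can speed up single steps of alternating maximum likelihood algorithms, but they are rebuilt in every iteration and give no guarantee relative to the global optimum. We determine when the entire problem, with arbitrary data and unbounded parameters, can be solved by sampling. For the unidimensional 2PL and 3PL models, it suffices to solve one random submatrix whose size is independent of $m$ and $n$. This yields all parameters in time $O_\eps(m+n)$, with a log-likelihood within $\eps mn$ of the global optimum. The sample size is exponential and the time spent on the submatrix is doubly exponential in $\tilde O(1/\eps)$. For 2PL, both are optimal up to the logarithmic factors, the latter under a standard complexity assumption. With two or more latent dimensions, no such reduction exists: already for a constant $\eps$, every algorithm must read $\Omega(mn)$ responses, and the approximation problem is NP-hard.
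\end{abstract}

\section{INTRODUCTION}

Item Response Theory (IRT) describes a test by assigning an \emph{ability} to each of $n$ examinees and a response curve to each of $m$ items. In international assessments and in benchmarks for machine learning systems, one or both of these numbers are large. The classical way to fit such a model alternates between optimizing the abilities and optimizing the items \citep{BK}. Every round passes over all $mn$ responses, and the joint objective is not convex.

\citet{FKM} introduced coresets into this procedure. For fixed abilities, they replace the examinees by a small weighted subset that serves all items, and vice versa. Their guarantee concerns one step, and they point out that algorithms for the full learning problem lack rigorous guarantees. In their Appendix~D they argue that, unlike in clustering, one should not expect to reduce the data once and for all, because every examinee and every item has its own unknown parameters. They also ask for extensions to multidimensional abilities, and for methods that avoid storing all parameters.

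We study the question behind these remarks: \emph{can a near-optimal IRT model be found from a small part of the data?} The obstacle is that the logistic loss is unbounded. A few responses that contradict a steep item can dominate the likelihood, and a sample will miss them. We show that this obstacle can always be overcome with one latent dimension, and that it cannot be overcome with two.

\subsection{Our Contributions}
Our results concern the global optimum for arbitrary response matrices, without bounds on the parameters. The error $\eps$ is measured in log-likelihood per response.
\begin{enumerate}
\item For unidimensional 2PL and 3PL models, we reduce both data dimensions once, to a size that depends only on $\eps$. After solving this core, each parameter of an $\eps$-optimal model can be computed on demand in constant time (Theorem~\ref{thm:alg}).
\item We show that for the 2PL model, $2^{\tilde\Theta(1/\eps)}$ responses per parameter are necessary and sufficient. The doubly exponential dependence of our running time on $1/\eps$ is also necessary, unless NP has subexponential algorithms (Theorem~\ref{thm:one}).
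\item For 2PL models of any fixed dimension $d\ge2$, we show that a constant error already requires $\Omega(mn)$ responses and is NP-hard to achieve (Theorem~\ref{thm:multi}).
\end{enumerate}
To our knowledge, these are the first approximation scheme for the unrestricted 2PL and 3PL likelihoods, and the first proof that logistic factor models of fixed dimension do not even have an additive approximation scheme.

\subsection{Related Work}

\paragraph{Estimation of IRT Models}
The 2PL and 3PL models are due to \citet{Birnbaum}. The multidimensional 2PL model \citep{Reckase} is also known as logistic PCA with intercepts. \citet{CLZ} prove consistency of a norm-constrained joint maximum likelihood estimator, and \citet{HG} analyze warm-started gradient descent. Such results assume that the data follow the model.

\paragraph{Coresets and Sampling}
Coresets for logistic regression depend on a complexity parameter $\mu$ of the data \citep{MSSW,MMR}, and \citet{FKM} build on them. Constant-size samples suffice for dense constraint satisfaction problems with finite alphabets and bounded costs \citep{GGR,AFKK}. Our sampling step belongs to this tradition, and its analysis follows \citet{BDL}. The new ingredient is the reduction to a finite alphabet, which borrows the idea of skipping empty scales from compressed quadtrees \citep{HP}.

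\paragraph{Complexity of Low-Rank Models}
Entrywise $\ell_p$ approximation of fixed rank has an approximation scheme for $0<p<2$ \citep{Ban}. Deciding whether a matrix has sign rank three is NP-hard \citep{BhK}, but this gives no additive gap of order $mn$. Exact sign constraints can force huge coordinates \citep{GPS}, and some limits of order types are not represented by any measure in the plane \citep{Goaoc}. These phenomena inspired our construction, which must force huge parameters even when a constant average loss is tolerated. Simulating weights by pseudorandom blocks is a known device, see for example \citet{Dan}.

\section{PRELIMINARIES}

\paragraph{IRT Models}
The input is a matrix $Y\in\{-1,1\}^{m\times n}$. Examinee $j$ has an ability $\theta_j\in\R^d$. Item $i$ is an affine function $h_i(\theta)=\langle a_i,\theta\rangle-b_i$ together with a guessing parameter $c_i$. With $\sigma(z)=1/(1+e^{-z})$, the probability of $Y_{ij}=1$ is $c_i+(1-c_i)\sigma(h_i(\theta_j))$. The 3PL model allows $c_i\in[0,1/2]$, and the 2PL model has $c_i=0$. Put
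\[
\ell(z)=\ln(1+e^{-z}),\qquad \ell_{1,c}(z)=-\ln\big(c+(1-c)\sigma(z)\big),\qquad \ell_{-1,c}(z)=\ell(z)-\ln(1-c).
\]
The negative log-likelihood per response is
\[
F_Y=\frac1{mn}\sum_{i,j}\ell_{Y_{ij},c_i}\big(Y_{ij}h_i(\theta_j)\big).
\]
For 2PL every summand is $\ell(Y_{ij}h_i(\theta_j))$. We write $\opt(Y)\le\ln2$ for the infimum of $F_Y$, and call a solution \emph{$\eps$-optimal} if $F_Y\le\opt(Y)+\eps$. It is common to require the entries of $a_i$ to be positive. All our theorems hold with and without this requirement.

Each function $\ell_{y,c}$ is non-increasing and $1$-Lipschitz. Since $0\le\ell_{1,c}\le\ell$, we also have
\begin{equation}\label{eq:tail}
\ell_{y,c}(z)-\ell_{y,c}(z')\le\ell(z)\qquad\text{for all }z,z'\in\R.
\end{equation}

\paragraph{Additive and Relative Error}
A matrix $X$ with $n$ rows $x_j$ is \emph{$\mu$-complex}, for $\mu\ge1$, if $\|(Xv)^+\|_1\le\mu\|(Xv)^-\|_1$ for all $v$. In that case $\sum_j\ln(1+e^{x_jv})\ge n/(2\mu)$ for all $v$ \citep[Lemma~2.2]{MOW}. The 2PL coresets of \citet{FKM} assume that the matrices $X_{(i)}=(-Y_{ij}(\theta_j,-1))_{j\in[n]}$ are $\mu$-complex at the current abilities. This implies $F_Y\ge1/(2\mu)$, so additive and relative errors are then equivalent up to a factor $O(\mu)$.

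\section{GLOBAL LEARNING OF IRT MODELS}

\subsection{Unidimensional Models}

The infimum $\opt(Y)$ need not be attained, and good solutions may spread the abilities over many scales. Our first lemma shows that a bounded range is nevertheless sufficient.

\begin{lemma}\label{lem:grid}
Let $d=1$ and let $K\ge3$ be an integer. For the 2PL and for the 3PL model there are explicit finite sets $\mathcal A$ of item parameters and $\Theta$ of abilities, depending only on $K$, with the following properties. Their sizes, and the loss of any response under these parameters, are at most $M=K^{O(K)}$. For every $Y$, some solution with parameters in $\mathcal A$ and $\Theta$ is $O(\log(K)/K)$-optimal.
\end{lemma}

To prove it, we cut the ability axis at $K$ quantiles. An item hardly changes across a gap much shorter than $1/|a_i|$, and it saturates across a much longer one. We therefore preserve the ratios between gaps of comparable length and shrink all other ratios. Up to a small error, this never increases the magnitude of a logit, so even the rarest outliers do not become more expensive.

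\medskip\noindent\textbf{Sampling Algorithm.} All samples are uniform and with replacement, and all optimizations are over $\mathcal A$ and $\Theta$.
\begin{enumerate}
\item Sample $k$ items $I$ and $k$ examinees $J$. Solve the \emph{core} $Y_{I,J}$ by enumeration.
\item Fit each examinee to their responses on $I$, using the item parameters from Step~1.
\item Sample $k$ fresh examinees $J'$. Fit each item to its responses on $J'$, using the abilities from Step~2.
\end{enumerate}

\begin{theorem}\label{thm:alg}
Consider the 2PL or 3PL model with $d=1$, and let $\eps\in(0,1/2)$. There is $k=2^{O(\eps^{-1}\log^2(1/\eps))}$ such that for every $Y$, with probability at least $9/10$, the output is $\eps$-optimal and the optimal value of the core is within $\eps$ of $\opt(Y)$. The algorithm reads at most $k^2+k(m+n)$ responses and takes time $2^{\poly(k)}+\poly(k)(m+n)$.
\end{theorem}

Only the parameters of $I$ and $J'$ have to be stored. Any other parameter can be computed from $k$ responses when it is needed. Running the algorithm with error $\eps/(4\mu)$ gives a relative guarantee.

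\begin{corollary}\label{cor:mu}
In time $O_{\eps,\mu}(m+n)$ one can compute a solution for which the following holds with probability at least $9/10$. If $\opt(Y)\ge1/(2\mu)$, or if the model is 2PL and the matrices $X_{(i)}$ are $\mu$-complex at the returned abilities, then $F_Y\le(1+\eps)\opt(Y)$.
\end{corollary}

The dependence on $\eps$ is far too large for direct practical use. For the 2PL model it is inherent in the problem.

\begin{theorem}\label{thm:one}
Consider the 2PL model with $d=1$.
\begin{enumerate}
\item[(a)] For every sufficiently small $\eps$ and infinitely many $m=n$, every algorithm that finds an $\eps$-optimal solution with probability $2/3$ reads $2^{\Omega(1/\eps)}(m+n)$ responses in the worst case.
\item[(b)] For some constant $c>0$, it is NP-hard to approximate $\opt(Y)$ within additive error $c/\log(mn)$. Hence error $\eps$ cannot be achieved in time $2^{2^{o(1/\eps)}}\poly(mn)$, unless SAT instances of size $N$ can be solved in randomized time $2^{N^{o(1)}}$.
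\end{enumerate}
\end{theorem}

\subsection{Multidimensional Models}

If all parameters are bounded by a constant, then a grid replaces Lemma~\ref{lem:grid}, and the sampling algorithm works in every fixed dimension. One might therefore expect Theorem~\ref{thm:alg} to extend with worse constants. This is false.

\begin{theorem}\label{thm:multi}
For every $d\ge2$ there is a constant $\eps_d>0$ such that the following holds for the $d$-dimensional 2PL model.
\begin{enumerate}
\item[(a)] For infinitely many $m=n$, every algorithm that finds an $\eps_d$-optimal solution with probability $2/3$ reads $\Omega(mn)$ responses in the worst case.
\item[(b)] It is NP-hard to approximate $\opt(Y)$ within additive error $\eps_d$, even on instances with $\opt(Y)=\Omega(1)$.
\end{enumerate}
\end{theorem}

Part (a) of both theorems allows adaptive sampling and unlimited computation. All proofs are in Appendix~\ref{app}, and we outline the idea here.

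We build a fixed part of the instance, the \emph{frame}, which forces certain pairs of examinees to be exponentially close in every good solution. A further item on which such a pair disagrees has two options. It can pay $\ln2$ for each of the two responses, or it can become exponentially steep. A steep item cannot afford even one response that is far on the wrong side. Deciding which items may be steep thus requires reading their rows, and conflicts between steep items encode vertex cover.

The frame contains \emph{rulers}, which are sequences of $K$ items whose slopes grow geometrically. On a line we can enforce this growth only against solutions of error $O(1/K)$, as Lemma~\ref{lem:grid} suggests. In the plane we use that two distinct lines cannot share two distinct points. Each step of a ruler consists of two lines, which must pass above all earlier pairs of points and below all later pairs. Steps of comparable slope violate these constraints, and the resulting loss is proportional to their slope. Sharing a scale therefore becomes geometrically more expensive as the scale grows. A small constant error allows only a small fraction of the steps to share, and the others occupy $\Omega(K)$ different scales.

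\section{CONCLUSIONS}

The global optimum of a unidimensional 2PL or 3PL likelihood can be approximated from one sample of constant size, followed by constant work per parameter. For the 2PL model, a second latent dimension rules out both sublinear and polynomial-time approximation schemes, the latter unless $\mathrm P=\mathrm{NP}$. Guarantees for scalable multidimensional IRT must therefore rely on further assumptions, such as parameter bounds or a generative model. Our results are theoretical and concern the worst case. We have not proved lower bounds for the 3PL model, and we leave open which relative errors are achievable in polynomial time for $d=1$ when $\opt(Y)$ tends to zero.

\appendix
\section{OMITTED PROOFS}\label{app}

\subsection{Omitted Proofs for the Sampling Algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Take any solution, and put $L=\ln K$ and $R=K^2$. Choose at most $K+1$ distinct abilities as \emph{knots}, including the smallest and the largest, such that every open gap between consecutive knots contains at most $n/K$ examinees.

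\emph{New abilities.} Let $U$ be the union of the intervals $[\ln g-\ln R,\ln g+\ln R]$ over all gap lengths $g$. For $x>0$ define $\Phi(x)=\exp|U\cap(-\infty,\ln x]|$, where $|\cdot|$ is Lebesgue measure. Then $1\le\Phi\le R^{2K}$, and for every gap length $g$,
\[
\begin{array}{lll}
\Phi(g)/\Phi(x)\le1/R&\text{if }g<x/R&\text{(a \emph{short} gap),}\\
\Phi(g)/\Phi(x)=g/x&\text{if }x/R\le g\le Rx&\text{(a \emph{medium} gap),}\\
R\le\Phi(g)/\Phi(x)\le g/x&\text{if }g>Rx&\text{(a \emph{long} gap).}
\end{array}
\]
Let $T$ be the increasing continuous map that sends the first knot to $0$ and each gap of length $g$ linearly onto an interval of length $\Phi(g)$. The new abilities are $T(\theta_j)\in[0,B]$, where $B=KR^{2K}$.

\emph{New items.} Consider an item $h(\theta)=a\theta-b$. We may assume $a\ne0$ by continuity and $a>0$ by symmetry. Let $\tau$ be a knot minimizing $|h|$. If $|h(\tau)|>L$, multiply $h$ by $L/|h(\tau)|$. This does not hurt responses that disagree with the sign of $h$, and afterwards $|h|\ge L$ at all abilities outside one gap. By \eqref{eq:tail}, the average loss of the item grows by at most $\ell(L)+\ln(2)/K\le2/K$.

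Now $|h(\tau)|\le L$. Classify the gaps with respect to $x=1/a$, and define
\[
h'(\theta)=h(\tau)+\frac{T(\theta)-T(\tau)}{\Phi(x)}.
\]
This is an affine function of the new ability, with slope in $(0,1]$ and intercept of magnitude at most $B+L$. Across a short gap, $h$ and $h'$ both increase by at most $1/R$. On a medium gap they have the same derivative. On a long gap the derivative of $h'$ is at most that of $h$, and $h'$ increases by at least $R$ in total.

Let $\theta\ge\tau$. Then $h'(\theta)\le h(\theta)+1/K$, so the loss of a response $-1$ grows by at most $1/K$. For a response $+1$ there are three cases, according to the first long gap to the right of $\tau$.
\begin{itemize}
\item Before that gap, or if there is none, $h'\ge h-1/K$. The loss grows by at most $1/K$.
\item After it, $h'\ge R-L\ge L$. By \eqref{eq:tail} the loss grows by at most $1/K$.
\item Inside it, $h'\ge-L$. The loss grows by at most $L+1$, for at most $n/K$ examinees.
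\end{itemize}
The case $\theta\le\tau$ is symmetric. In total, $F_Y$ grows by $O(\log(K)/K)$.

\emph{Rounding.} Round abilities and intercepts to multiples of $1/K$, and round slopes away from zero to multiples of $1/(KB)$. This changes each logit by at most $3/K$. Round each $c_i$ up to a multiple of $1/(2K)$, which raises any loss by at most $1/K$. The resulting grids have the claimed size and loss bound.
\end{proof}

For $\theta\in\Theta^n$, let $\varphi_i(\theta)$ be the smallest average loss of row $i$ over all item parameters in $\mathcal A$.

\begin{lemma}\label{lem:sample}
For any response matrix and a sample $I$ of $k$ rows,
\[
\mathbf E\max_{\theta\in\Theta^n}\Big|\frac1k\sum_{i\in I}\varphi_i(\theta)-\frac1m\sum_{i\in[m]}\varphi_i(\theta)\Big|\le\frac{7M^2}{\sqrt k}.
\]
The same holds with the roles of items and examinees exchanged.
\end{lemma}
\begin{proof}
We use standard facts on the Rademacher complexity $\mathcal R$, defined without absolute values \citep{MRT}. Encode row $i$ by the unit vector $n^{-1/2}(\mathbf 1[Y_{ij}=y])_{j,y}\in\R^{2n}$. For fixed item parameters, its average loss is the inner product with a vector of norm at most $\sqrt2M$ that depends on $\theta$ but not on $i$. This class has $\mathcal R\le\sqrt2M/\sqrt k$. By the contraction lemma and $2\min(f,g)=f+g-|f-g|$, the complexity is subadditive under pointwise minima. So the functions $i\mapsto\varphi_i(\theta)$ have $\mathcal R\le\sqrt2M^2/\sqrt k$.

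Let $Z(\theta)$ be the difference in the statement, and fix any $\theta^0$. Then $\max|Z|\le\max Z+\max(-Z)+|Z(\theta^0)|$. By symmetrization, the expectation is at most $4\mathcal R+M/\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $V(\cdot)$ denote the optimal value over $\mathcal A$ and $\Theta$. Choose $K=O(\eps^{-1}\log(1/\eps))$ such that $0\le V(Y)-\opt(Y)\le\eps/2$. Let $\Delta_1$ be the maximum in Lemma~\ref{lem:sample} for the rows $I$ of $Y$. Let $\Delta_2$ be the corresponding maximum for the columns $J$ of the $k\times n$ matrix $Y_I$. Then
\[
|V(Y_I)-V(Y)|\le\Delta_1,\qquad|V(Y_{I,J})-V(Y_I)|\le\Delta_2.
\]
The items from Step~1, together with the abilities $\hat\theta$ from Step~2, have average loss at most $V(Y_{I,J})+\Delta_2$ on $Y_I$. Therefore
\[
\frac1m\sum_i\varphi_i(\hat\theta)\le V(Y_{I,J})+\Delta_2+\Delta_1\le V(Y)+2\Delta_1+2\Delta_2.
\]
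For each row, take the maximum over $\mathcal A$ of the deviation between its average losses on $J'$ and on $[n]$, at the abilities $\hat\theta$. Let $\Delta_3$ be the mean of these maxima. Since $J'$ is independent of $\hat\theta$, we have $\mathbf E\Delta_3\le M^2/\sqrt k$. The output satisfies $F_Y\le V(Y)+2(\Delta_1+\Delta_2+\Delta_3)$. For a suitable $k=O(M^4/\eps^2)$, Markov's inequality bounds the last term by $\eps/2$ with probability $9/10$.

Step~1 enumerates at most $M^{2k}$ solutions, and every other parameter takes $O(kM)$ loss evaluations. Evaluating the losses only to accuracy $O(\eps)$ affects only the constants.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mu}]
In both cases $F_Y\ge1/(2\mu)$. Thus $F_Y\le\opt(Y)+\eps/(4\mu)\le\opt(Y)+\eps F_Y/2$, and the claim follows by rearranging.
\end{proof}

\subsection{Technical Details on Templates}

From now on the model is 2PL, the dimension $d$ is fixed, and discriminations may have any sign. We return to positivity at the end.

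A \emph{template} consists of item types and examinee types with positive rational weights. Each pair of an item type and an examinee type is an \emph{entry}, whose weight is the product of their weights. An entry carries either a \emph{label} $\pm1$ or a \emph{target} $z^*\in\mathbb Q$. A solution assigns affine functions to the item types and points to the examinee types. An entry with value $z$ has loss $\ell(\pm z)$ if it is labeled, and $(\sigma(z)-\sigma(z^*))^2$ otherwise. The \emph{cost} is the weighted sum of the losses. In all our templates the total weight on either side is $\Theta(1)$. We write $\omega$ for the product of the two totals.

\begin{lemma}\label{lem:real}
Let all weights be multiples of $1/W$ for an integer $W$, and let $\delta\in(0,1)$. There is $n_0=\poly(W/\delta)$ with $n_0\ge W$ such that for every multiple $n$ of $n_0$, one can construct in polynomial time a matrix $Y\in\{-1,1\}^{n\times n}$ and, to any accuracy, a number $E$ as follows. Rows and columns are divided among the types in proportion to their weights, and the block of a labeled entry is filled with its label. Moreover:
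\begin{enumerate}
\item[(i)] A template solution of cost $C$ that meets all targets exactly gives a solution with $\omega F_Y\le E+C+\delta$.
\item[(ii)] Given any solution for $Y$, pick one row or column of every type, uniformly and independently. The resulting template solution has expected cost at most $\omega F_Y-E+\delta$. This remains true if a labeled entry and its block are omitted on both sides.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r$ be a prime and $n_0=\omega W^2r^2$, so that all side lengths of blocks are multiples of $r^2$. Labeled blocks contribute exactly their cost in (i) and their expected cost in (ii).

For a target $z^*$, obtain $\pi$ by moving $\sigma(z^*)$ away from $1/2$, by at most $2/r$, to a multiple of $1/r$ in $[0,1]$. Tile the block with the $r\times r^2$ matrix whose entry in row $s\in\mathbb Z_r$ and column $(b,b')\in\mathbb Z_r^2$ is $+1$ if and only if $(bs+b'\bmod r)<\pi r$. Let $E$ be the weighted sum of the binary entropies $\mathsf H(\pi)$. At the constant logit $z^*$, the average loss on a tile is $\mathsf H(\pi)+\mathrm{KL}(\pi\|\sigma(z^*))=\mathsf H(\pi)+O(1/r)$. This gives (i).

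For (ii), fix a tile with logits $z_{ij}=h_i(\theta_j)$, and let $D_{ij}=\mathbf 1[Y_{ij}=1]-\pi$. By pairwise independence, the rows of $D$ have mean zero and are orthogonal. By Cauchy--Schwarz, the sum of $D$ over any combinatorial rectangle has magnitude at most $r^{5/2}$.

For a threshold $\tau$, the sets $\{j:z_{ij}>\tau\}$ have VC dimension at most $d+1$. By the packing theorem of \citet{Haussler}, there are $O(\zeta^{-d-1})$ sets such that each of the former differs from one of these in at most $\zeta r^2$ columns. Hence $\{(i,j):z_{ij}>\tau\}$ is a disjoint union of $O(\zeta^{-d-1})$ rectangles, up to $\zeta r^3$ entries. With $\zeta=r^{-1/(2d+4)}$, the sum of $D$ over this set is $O(\zeta r^3)$ in magnitude.

Let $\bar z$ be $z$ clipped to $[-\ln r,\ln r]$. Integrating over $\tau$ shows that the average of $D_{ij}\bar z_{ij}$ is $O(\zeta\ln r)$ in magnitude. Furthermore,
\begin{align*}
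\ell(Y_{ij}z_{ij})+1/r\ge\ell(Y_{ij}\bar z_{ij})&=\mathsf H(\pi)+\mathrm{KL}(\pi\|\sigma(\bar z_{ij}))-D_{ij}\bar z_{ij}\\
&\ge\mathsf H(\pi)+(\sigma(z_{ij})-\sigma(z^*))^2-O(1/r)-D_{ij}\bar z_{ij}
\end{align*}
by Pinsker's inequality. Averaging and taking $r=\poly(1/\delta)$ proves (ii).
\end{proof}

\subsection{Constructing the Frame}

We choose parameters in the following order: a small $\eta>0$, a small $\beta>0$, an integer $S\ge2$ with $e^{-S/2}\le\beta$, a sufficiently small $c>0$ with $cS^2\le\beta$, and a sufficiently large integer $K$. The numbers $1/\beta$ and $1/c$ are integers, and all parameters except $K$ are constants. Constants hidden in expressions involving $\eta$ or $\beta$ depend only on $d$. Distances are in the maximum norm.

We name each type of the frame by its \emph{reference} value, and write a hat for its value in a given solution. Unless stated otherwise, the entry of an item $h$ and an examinee $v$ has target $h(v)$. The following types have weight $1$:
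\begin{itemize}
\item the \emph{anchors} $o_0=0$ and $o_t=e_t$ for $t\in[d]$, and their \emph{twins} $o'_t=o_t+\xi\mathbf 1$;
\item the \emph{coordinate items} $x_1,\dots,x_d$.
\end{itemize}

\paragraph{The Case $d=1$}
Put $\xi=4^{-K}$, $\Lambda=3^K$ and $c_K=c/K$. Add a \emph{flat} item $4^{-K}x_1$ of weight $2$. For each $o\in\{0,1\}$ add a ruler, consisting of the examinees $o+4^w$ and the items $4^{-w}(x_1-o)$ for $w=-K,\dots,K$, each of weight $\beta/K$.

\paragraph{The Case $d\ge2$}
Put $\xi=8^{-2K-1}$, $\Lambda=1.05^K$ and $c_K=c$. Add the examinees $e_p+e_r$ for $p<r$, with weight $\beta$. For every $p\in[d]$ and $(s_1,s_2)\in\{-1,1\}^2$ add a ruler as follows. Write $x=x_p$ and $y=x_{p+1}$, where $x_{d+1}=x_1$. Let $g_w=8^{K+w}$, $\kappa=s_1+2s_2$ and $\kappa'=2s_1+s_2$. For $w\in[K]$ the ruler has two items and two examinees, each of weight $\beta/K$:
\begin{align*}
G_w&=y-s_1g_wx,& P_w&\text{ with }(x,y)=(s_1,\;g_w/2)/\kappa,\\
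H_w&=y-s_2g_w(1-x),& Q_w&\text{ with }(x,y)=(2s_1,\;g_w/2)/\kappa'.
\end{align*}
All other coordinates of $P_w$ and $Q_w$ are zero. Then
\[
\kappa G_w(P_t)=\kappa'H_w(Q_t)=g_t/2-g_w,\qquad\kappa H_w(P_t)=\kappa'G_w(Q_t)=g_t/2-2g_w.
\]
Both numbers are positive for $t>w$ and negative for $t\le w$. The entries within one ruler carry labels instead of targets, namely the signs of the reference values.

\medskip
In both cases the reference solution meets all targets and has cost $o(c_K)$ as $K\to\infty$. The types of weight less than $1$ have total weight $O(\beta)$. We also note that
\begin{equation}\label{eq:side}
\text{every frame item $h$ has a sign $s$ with $s\,h(o_t)\ge-1$ for all $t=0,\dots,d$.}
\end{equation}

\begin{definition}
A solution is \emph{collapsed} if, after an invertible affine change of coordinates, $\hat x_p=x_p$ for all $p$, all anchors and twins are within $\eta$ of their reference positions, and $\|\hat o'_t-\hat o_t\|\le1/\Lambda$ for all $t$. For $d=1$ we also require that the flat item has slope of magnitude at most $1/\Lambda$, and value of magnitude at most $\eta$ at $\hat o_0$.
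\end{definition}

\subsection{Bounding the Distance Between Twins}

\begin{lemma}\label{lem:collapse}
Every solution whose cost on the frame is at most $c_K$ is collapsed.
\end{lemma}

Call an entry with target $z^*$ and value $z$ \emph{accurate} if $|z-z^*|\le\eta$ whenever $|z^*|\le4$, and $z\operatorname{sgn}(z^*)\ge4-\eta$ whenever $|z^*|\ge4$. An inaccurate entry has loss at least some $\eta'>0$ that depends only on $\eta$. For small $c$, all entries between two non-ruler types are therefore accurate. In particular, $(\hat x_1,\dots,\hat x_d)$ maps the anchors to affinely independent points, so we may use it as the coordinate system. All non-ruler examinees are then within $\eta$ of their reference positions.

\begin{proof}[Proof of Lemma~\ref{lem:collapse} for $d=1$]
Every entry has weight at least $\beta^2/K^2$. So at most $cK/(\eta'\beta^2)\le K/100$ entries are inaccurate. Consider the ruler at $o$. Call $w$ \emph{good} if neither its item nor its examinee belongs to an inaccurate entry. All but $K/50$ indices are good.

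Let $D_w$ be the fitted distance of examinee $w$ from $\hat o$, and let $a_w$ be the magnitude of the fitted slope of item $w$. For good $w<w'$ we have $|a_wD_w-1|\le2\eta$ and $a_wD_{w'}\ge4-2\eta$, hence $D_{w'}\ge3.9D_w$. The coordinate item gives $D_w\le2$ for good $w\le0$, and $D_w\ge1/2$ for good $w\ge0$. As $3.9^{0.98}>3.7$, the first good index $w_-$ and the last good index $w_+$ satisfy
\[
D_{w_-}\le2\cdot3.7^{-K},\qquad D_{w_+}\ge3.7^K/2.
\]
The targets of item $w_-$ at $o$ and $o'$ lie in $[0,1]$. Thus $|\hat o'-\hat o|\le(1+2\eta)/a_{w_-}\le2D_{w_-}\le1/\Lambda$. For $o=0$, the targets of the flat item at $o$ and at examinee $w_+$ also lie in $[0,1]$. Its slope therefore has magnitude at most $2/D_{w_+}\le1/\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:collapse} for $d\ge2$]
Fix $p$, and with it the coordinates $x$ and $y$.

\emph{Step 1: choosing a ruler.} After deleting coordinate $x$, the fitted positions of the $d$ examinees $0$ and $e_r$ ($r\ne p$) are within $\eta$ of the standard affine basis of $\R^{d-1}$. So they are zeros of a function $\phi_1=x-\chi_1$, where $\chi_1$ is affine, independent of $x$, and has coefficients $O(\eta)$. Likewise, the fitted positions of $e_p$ and $e_p+e_r$ ($r\neq p$) are zeros of a function $\phi_2=1-x-\chi_2$. Choose signs with $s_1\partial_y\chi_1\ge0$ and $s_2\partial_y\chi_2\ge0$, and consider the ruler $(p,s_1,s_2)$.

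Call $w$ \emph{good} if all entries between its four types and the non-ruler types are accurate. These entries have weight at least $\beta^2/K$, so at least $K/2$ indices are good when $c$ is small.

\emph{Step 2: the form of good items.} For good $w$, write $\hat G_w=\psi-s_1u_w\phi_1$ with $\psi$ independent of $x$. The function $\psi$ agrees with $\hat G_w$ at the $d$ points that define $\phi_1$, where the target equals the reference value of $y$. Hence $\psi-y$ has coefficients $O(\eta)$. The target at $e_p$ is $-s_1g_w$, which gives $u_w\ge3$. By the choice of $s_1$, the coefficient of $y$ in $\hat G_w$ is
\[
A_w=1+O(\eta)+u_ws_1\partial_y\chi_1\in[1/2,\,u_w].
\]
Define $u'_w$ and $A'_w$ for $\hat H_w$ in the same way, using $s_2$, $\phi_2$ and the target at $0$. Put $\gamma_w=u_w/A_w$, $\gamma'_w=u'_w/A'_w$ and $\Gamma_w=\max\{\gamma_w,\gamma'_w\}\ge1$.

For good $t$, all coordinates of $\hat P_t$ except $y$ are within $\eta$ of their reference values. With $y_t=\kappa\,y(\hat P_t)$, and $\eta$ small enough, we obtain
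\[
\kappa\hat G_w(\hat P_t)\ge A_w(y_t-1.1\gamma_w),\qquad\kappa\hat H_w(\hat P_t)\le A'_w(y_t-1.9\gamma'_w).
\]

\emph{Step 3: a growth inequality.} Let $w<t\le w'$ be good. We use $\ell(z)\ge\max\{-z,0\}$, $|\kappa|\le3$ and $A_{w'},A'_w\ge1/2$. The loss of $(H_w,P_t)$ is at least $(1.9\gamma'_w-y_t)/6$, and that of $(G_{w'},P_t)$ is at least $(y_t-1.1\gamma_{w'})/6$. In their sum $y_t$ cancels. The same argument applies to $Q_t$ with $G$ and $H$ exchanged. Let $L_{wt}$ be the total loss of the four entries between $G_w,H_w$ and $P_t,Q_t$. Then
\begin{equation}\label{eq:growth}
6(L_{wt}+L_{w't})\ge\max\{1.9\gamma'_w-1.1\gamma_{w'},\;1.9\gamma_w-1.1\gamma'_{w'}\}\ge1.9\Gamma_w-1.1\Gamma_{w'}.
\end{equation}
On the other hand, $\sum_{w,t}L_{wt}\le cK^2/\beta^2\le10^{-6}K^2$.

\emph{Step 4: counting scales.} Set the last good index aside. For $r\ge0$, let $N_r$ be the number of remaining good indices with $\Gamma_w\in[1.5^r,1.5^{r+1})$. From these indices take three consecutive groups of size $\lfloor N_r/3\rfloor$, and match the first group to the third. For a matched pair $(w,w')$ and $t$ in the middle group, \eqref{eq:growth} gives $L_{wt}+L_{w't}\ge1.5^r/24$. No term is used twice, so $\lfloor N_r/3\rfloor^2\,1.5^r\le24\cdot10^{-6}K^2$. Thus
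\[
N_r\le2+0.015K\cdot1.5^{-r/2}.
\]
The second terms sum to less than $K/10$, while $\sum_rN_r\ge K/2-1$. So at least $K/5-1$ of the $N_r$ are nonzero, and some remaining good $w$ has $\Gamma_w\ge1.5^{K/6}$.

Apply the first inequality of \eqref{eq:growth} to this $w$, with $t=w'$ the last good index. Its left side is at most $K^2$. Hence $\gamma_w\ge1.5^{K/6}$ implies $\gamma'_{w'}\ge1.5^{K/6}$, and $\gamma'_w\ge1.5^{K/6}$ implies $\gamma_{w'}\ge1.5^{K/6}$. In either case there are good items $\hat G$ and $\hat H$ whose coefficients $u$ and $u'$ are at least $1.5^{K/6}/2$.

\emph{Step 5: the twins.} For large $K$, the gradients of $\hat G/u$ and $\hat H/u'$ are $\pm e_p+O(\eta)$. Let $o$ be an anchor and $v=\hat o'-\hat o$. Use $H$ if $o=e_p$, and $G$ otherwise. The targets of this item at $o$ and $o'$ lie in $[-1,2]$ and differ by at most $1$, so the fitted values differ by at most $2$. Therefore
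\[
|v_p|\le O(\eta)\|v\|+4\cdot1.5^{-K/6}.
\]
This holds for every $p$. Thus $\|v\|\le8\cdot1.5^{-K/6}\le1/\Lambda$.
\end{proof}

\subsection{Putting Everything Together}

Put $\alpha=c_K/(2d)$. Let $\lambda_0=1-\sum_px_p$ and $\lambda_t=x_t$ be the barycentric coordinates with respect to the anchors. Moving from an anchor to its twin changes $\lambda_t$ by $\xi_t$, where $\xi_0=-d\xi$ and $\xi_t=\xi$ otherwise. A \emph{switch of class $t$} is an additional item type with two intended values,
\[
\text{\emph{steep}: }\ S(2\lambda_t-\xi_t)/|\xi_t|,\qquad\qquad\text{\emph{mild}: }\ S\lambda_t.
\]
Its entries with the frame examinees are labeled by the sign of the steep function, with ties broken as $+1$. For each $r\ne t$, the labels at $o_r$ and $o'_r$ are opposite.

The \emph{price} of an additional type is the cost of its entries with the frame, divided by its own weight. Against the reference solution, a steep switch has price $O(\beta)$, and a mild switch has price at most $2d\ln2+O(\beta)$. Indeed, the mild switch loses at most $\ln2$ at each $o_r$ and $o'_r$ with $r\ne t$, and all other losses at anchors and twins are at most $e^{-S/2}$. The remaining examinees have total weight $O(\beta)$ and loss at most $1$, because $\lambda_t$ can disagree with the label only where $|\lambda_t|\le d\xi$.

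\begin{lemma}\label{lem:switch}
In a collapsed solution, let $h$ be the value of a switch of class $t$. Suppose its total loss at the examinees $o_r,o'_r$ with $r\ne t$ is less than $2d\ln2-\eta$. Then $h=a\tilde\lambda_t$, where $|a|=\Omega(\eta\Lambda)$ and $\tilde\lambda_t-\lambda_t$ has coefficients $O(\eta)$. If moreover its loss at $o_t$ is at most $2d$, then $a>0$.
\end{lemma}
\begin{proof}
For $r\ne t$, both losses are below $2d$ and the labels are opposite. So the segment from $\hat o_r$ to $\hat o'_r$ contains a point $v_r$ with $|h(v_r)|\le2d$. Put $v_t=\hat o_t$ and $a=h(v_t)$. The barycentric coordinates $\lambda'_r$ with respect to $v_0,\dots,v_d$ differ from the $\lambda_r$ by $O(\eta)$ in each coefficient, and $h-a\lambda'_t$ has coefficients $O(1)$.

Since $\ell(z)+\ell(-z')\ge2\ln2-|z-z'|$, some $r\neq t$ has $|h(\hat o'_r)-h(\hat o_r)|\ge\eta/d$. So $\|\nabla h\|_1\ge\eta\Lambda/d$. For large $K$ this gives $|a|=\Omega(\eta\Lambda)$ and the claim on $h/a$. The last statement holds because the label at $o_t$ is $+1$.
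\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:one}(a) and~\ref{thm:multi}(a)]
Add to the frame one switch of class $1$ and weight $\alpha$. Apply Lemma~\ref{lem:real} with $\delta=\alpha/100$, and put $\eps=\alpha/(50\omega)$. Let $\mathcal B$ be the block of the switch and $o_1$. It is filled with $+1$, and has $m'=\Theta(\alpha n)$ rows and $n'=\Theta(n)$ columns. Both numbers tend to infinity with $K$.

Let $\rho=\max\{1/n',\Lambda^{-1/2}\}$. Declare each row of $\mathcal B$ \emph{noisy} with probability $1/2$, and in a noisy row flip each entry of $\mathcal B$ with probability $\rho$, all independently. Call the resulting matrix $Y$.

\emph{Good solutions have many large logits.} Take the reference solution, make the noisy rows mild, and make the other rows of $\mathcal B$ steep. A flipped entry then loses at most $S+1$. For small $\beta$, Lemma~\ref{lem:real}(i) gives
\[
\omega\opt(Y)\le E+1.05\,\alpha d\ln2
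\]
with probability $1-o(1)$. Assume this event, and consider any $\eps$-optimal solution. By Lemma~\ref{lem:real}(ii) with $\mathcal B$ omitted, its random template solution has expected cost at most $1.1\,\alpha d\ln2$. By Markov's inequality, the cost is below $1.9\,\alpha d\ln2<c_K$ with probability at least $0.4$. In that case Lemmas~\ref{lem:collapse} and~\ref{lem:switch} show that the switch has a value of magnitude $\Omega(\eta\Lambda)$ at $\hat o_1$. Call such logits \emph{large}. The selected position in $\mathcal B$ is uniform, so at least $40\%$ of the logits in $\mathcal B$ are large.

\emph{Large logits cannot be placed safely.} Let an algorithm read at most $m'/(100\rho)$ responses. Condition on its randomness and on what it has read, and suppose that $40\%$ of its logits in $\mathcal B$ are large. At least $m'/4$ rows contain at least $n'/5$ large logits each. At most $m'/10$ rows were read in more than $1/(10\rho)\le n'/10$ positions. This leaves $0.15m'$ rows, each read at most $1/(10\rho)$ times and each with at least $n'/10$ large logits at unread positions.

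The rows are conditionally independent. Each of these rows is noisy with conditional probability at least $0.45$, because a noisy row shows no flip in $1/(10\rho)$ reads with probability at least $0.9$. In a noisy row, each unread response disagrees with the sign of its logit independently with probability at least $\rho$. As $\rho n'\ge1$, the Paley--Zygmund inequality gives $\Omega(\rho n')$ disagreements at large logits with constant probability. So with probability $1-o(1)$ there are $\Omega(\rho m'n')$ of them in total. Then $F_Y=\Omega(\alpha\eta\sqrt\Lambda)\to\infty$, and the output is not $\eps$-optimal.

Thus the algorithm succeeds with probability $o(1)$, and $\Omega(\alpha n\min\{n,\sqrt\Lambda\})$ responses are needed. For $d=1$ we have $\eps=\Theta(1/K)$, and we take any admissible $n\ge\sqrt\Lambda$. For $d\ge2$, both $\alpha$ and $\eps$ are constants, and we take $n=n_0=\poly(K)\le\sqrt\Lambda$.
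\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:one}(b) and~\ref{thm:multi}(b)]
It is NP-hard to approximate the minimum vertex cover of a cubic graph within some constant factor greater than one \citep{AK}, and hence within some constant fraction of the number of vertices. Subdividing every edge twice raises the optimum by exactly the number of edges, and makes the graph tripartite with classes $C_0,C_1,C_2$.

For $d=1$ we use this graph. For $d\ge2$ we use classes $C_0,\dots,C_d$, and add to every edge a new private vertex in each class that it misses. This does not change the size of a smallest set that meets all edges. In both cases there are $N$ vertices and at most $2N$ edges, and it is NP-hard to approximate the optimum $\tau$ within $\gamma_0N$ for a constant $\gamma_0>0$.

\emph{The template.} For $d=1$ let $K=\lceil2\log_2N\rceil$ and $R=4^K$. For $d\ge2$ let $R=1$ and choose $K=\Theta(\log N)$ with $\Lambda\ge N^2$. Add the following types to the frame.
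\begin{itemize}
\item Every vertex has $R$ copies of weight $\alpha/(NR)$. For a vertex in $C_t$ with $t\le d$, these are switches of class $t$.
\item Every edge that consists only of switches has one examinee of weight $\alpha\beta/N$. Its label is $-1$ for all copies of its own vertices, $+1$ for all other switches, and the sign from \eqref{eq:side} for frame items.
\item For $d=1$, the copies of a vertex in $C_2$ are examinees. Their label is $+1$ for frame items and switches of class $1$, and $-1$ for switches of class $0$. This label is \emph{reversed} if the switch belongs to an adjacent vertex and has the same copy index.
\end{itemize}

\emph{Upper bound.} Take a minimum cover and the reference solution. Make the switches in the cover mild and the others steep. For each edge examinee, choose one of its vertices in the cover, say of class $t$, and place the examinee at $o_t$. There all switches have value at least $-S$, and its own switches have value at most $S$. By \eqref{eq:side} and $\alpha S^2\le\beta$, the edge examinees cost $O(\alpha\beta)$ in total.

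For $d=1$, place a vertex of $C_2$ at $S$ if it is in the cover, and at $S4^K$ otherwise. Its price is at most $2\ln2+O(\beta)$ in the first case and $O(\beta)$ in the second. Its unreversed entries with switches have the correct sign and cost $O(\alpha^2)$ in total. There are at most $2NR$ reversed entries. Each has an endpoint in the cover and thus loss $O(S^24^K)$. Since $R=4^K$, they cost $O(\alpha^2S^2)=O(\alpha\beta)$.

In both cases we have met all targets at a cost of at most
\begin{equation}\label{eq:up}
\alpha\big(2d\ln(2)\,\tau/N+O(\beta)\big).
\end{equation}

\emph{Lower bound.} We show that every solution costs at least
\begin{equation}\label{eq:low}
\alpha(2d\ln2-3\eta)\,\tau/N.
\end{equation}
A solution that is not collapsed costs more than $c_K=2d\alpha$ by Lemma~\ref{lem:collapse}. So consider a collapsed solution. Call a copy of a vertex \emph{cheap} if its price is less than $2d\ln2-3\eta$. Fix a copy index and an edge all of whose vertices are cheap in that copy. We claim that one of the entries belonging to this edge and copy costs at least $2d\alpha/(NR)$.

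Suppose first that the edge consists of switches. By Lemma~\ref{lem:switch}, they equal $a_t\tilde\lambda_t$ with positive $a_t=\Omega(\eta\Lambda)$. The $\lambda_t$ form a basis of the affine functions and sum to $1$. For small $\eta$, therefore, $\sum_t\nu_t\tilde\lambda_t=1$ for some $\nu_t\in[1/2,2]$. Wherever the edge examinee lies, some $\tilde\lambda_t$ is at least $1/(2d+2)$ there. The corresponding entry has label $-1$, so it costs
\[
\frac{\alpha}{NR}\cdot\Omega\Big(\frac{\alpha\beta\eta\Lambda}{N}\Big).
\]

Otherwise $d=1$, and the edge joins a switch to an examinee at some position $\theta$. The examinee is cheap and $\ell(z)\ge\ln2-z/2$, so the flat item exceeds $3\eta$ at $\theta$. Hence $|\theta-\hat o_0|\ge2\eta\Lambda$. The coordinate item gives $\theta>-2$, so $\theta\ge\eta\Lambda$. By Lemma~\ref{lem:switch}, the switch has magnitude $\Omega(\eta^2\Lambda^2)$ at $\theta$, and its sign contradicts the reversed label. This entry costs
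\[
\frac{\alpha}{NR}\cdot\Omega\Big(\frac{\alpha\eta^2\,9^K}{N\,4^K}\Big).
\]
In both displays the second factor tends to infinity with $N$, which proves the claim.

In each copy, the vertices that are not cheap, together with one vertex from every edge that they miss, form a cover. We have charged each member of this cover at least $(2d\ln2-3\eta)\alpha/(NR)$, on disjoint sets of entries. Summing over the $R$ copies proves \eqref{eq:low}.

\emph{Conclusion.} Apply Lemma~\ref{lem:real} with $\delta=\alpha\beta$. The weights have a common denominator of size $\poly(N)$, so $Y$ is constructed in polynomial time. By \eqref{eq:up} and \eqref{eq:low},
\[
\big|\,\omega\opt(Y)-E-2d\ln(2)\,\alpha\tau/N\,\big|=O(\alpha(\eta+\beta)).
\]
Choose $\eta$ and $\beta$ small compared with $\gamma_0$. Then approximating $\opt(Y)$ within $\alpha\beta/\omega$ determines $\tau$ within $\gamma_0N$. This accuracy is $\Theta(1/\log(mn))$ for $d=1$, and constant for $d\ge2$. Finally, the entry of $x_1$ and $o_0$ has weight $1$ and target $0$. Thus $E\ge1/2$ and $\opt(Y)=\Omega(1)$.
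\end{proof}

\paragraph{Positive Discriminations}
In all the solutions that we constructed, every item has $\langle a_i,\mathbf 1\rangle\ne0$, with a sign that depends only on its type. Negate the rows of $Y$, and the corresponding items, for which this sign is negative. This leaves the unrestricted problem unchanged. In a basis of $d$ vectors sufficiently close to $\mathbf 1$, all constructed discriminations are now positive. Our upper bounds on $\opt(Y)$ therefore hold under the positivity requirement, and our lower bounds were proved for all solutions.

\end{document}
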